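\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\fsu}{\mathfrak{su}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

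\title{On the Injectivity Radius of Normal Homogeneous Spaces:\\
Exact values from root data and the sharpness of the curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The injectivity radius tells how long every geodesic remains a shortest path.
We study it for non-flat normal homogeneous spaces $G/H$, where $G$ is a compact connected Lie group with a bi-invariant metric and $H$ is a closed connected subgroup.
For simple $G$ and $\rank H<\rank G$, we prove an exact formula in terms of the longest root of $G$, the longest weight of the isotropy representation and the shortest vector of a lattice.
It holds unless $H$ has a simple factor from an explicit list of seven types, three of which give locally symmetric spaces.
The formula involves a two-parameter version of the transcendental equation found on the Stiefel manifold by Stoye and Zimmermann and by Absil and Mataigne.

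For arbitrary $G$, we show that the injectivity radius is the minimum of the conjugate radius and half the length of that lattice vector.
If $K$ is the maximal sectional curvature, the conjugate radius lies between $\pi/\sqrt K$ and $C_*/\sqrt K$, with the optimal constant $C_*\approx1.0349\pi$.
The lower value occurs precisely when there is a complete totally geodesic surface of constant curvature $K$.
If $\rank H=\rank G$, the injectivity radius equals $\pi/\sqrt K$.
\end{abstract}

\noindent\textbf{Keywords:} Normal homogeneous space, Injectivity radius, Conjugate points, Geodesic loops, Root system, Stiefel manifold

\section{Introduction}

A normal homogeneous space is a quotient $\M=G/H$ of a compact Lie group, with the metric inherited from a bi-invariant metric on $G$.
The class contains the Grassmann, flag and canonical Stiefel manifolds of Riemannian computing \cite{EAS}, all compact symmetric spaces, and Berger's spaces of positive curvature.
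Geodesics are images of one-parameter subgroups and are therefore known in closed form.
It is much harder to decide how long they minimize.
The injectivity radius $i(\M)$ is the largest length up to which all of them do.

For symmetric spaces, $i(\M)$ can be read off from a root system and a lattice \cite{Crittenden,Yang}.
Beyond them, the computations known to us concern individual families, such as the Berger spheres \cite{Sakai} and the manifolds of flags in the projective planes \cite{Puettmann}.
The general tool is Klingenberg's bound \cite{Klingenberg},
\[
i(\M)\ \ge\ \min\Big\{\frac{\pi}{\sqrt K},\ \frac{\ell}{2}\Big\},
\]
where $K$ is the maximal sectional curvature and $\ell$ is the length of a shortest geodesic loop.
On the canonical Stiefel manifold $St(n,p)$, $2\le p\le n-2$, it gives $\sqrt{4/5}\,\pi\approx2.810$ \cite{Rentmeesters}.
Stoye and Zimmermann \cite{SZ} investigated whether this is sharp.
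They followed a geodesic tangent to a plane of maximal curvature and found its cut point at the first positive zero $t_1\approx 2.869$ of
$\frac{t}{\sqrt2}\cos\frac{t}{\sqrt2}+\sin\frac{t}{\sqrt2}$.
Absil and Mataigne \cite{AM} obtained the same number independently and conjectured it to be the injectivity radius; see \cite{SMAZ} for subsequent work.

In this work, we show that the example of \cite{SZ} reflects a general rule.
Let $G$ and $H$ be connected and let $\M$ be non-flat.
For $0\le\omega\le\mu$ and $\mu>0$, let $\rho(\mu,\omega)$ be the first positive zero of
\begin{equation}\label{eq:rho}
t\ \longmapsto\ \omega^2\,\frac{\mu t}{2}\cos\frac{\mu t}{2}+(\mu^2-\omega^2)\sin\frac{\mu t}{2}.
\end{equation}
Suppose that $G$ is simple and that $H$ has smaller rank.
Let $\mu$ be the length of a longest root of $G$, and $\omega$ the length of a longest weight of the isotropy representation.
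Let $\lambda$ be the length of a shortest closed geodesic in the flat torus $T/T_H$, where $T_H\subset T$ are maximal tori of $H$ and $G$.
Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
i(\M)=\min\Big\{\rho(\mu,\omega),\ \frac\lambda2\Big\},\qquad K=\frac{\mu^2+3\omega^2}{4},
\end{equation}
unless $H$ has a simple factor from a short list.
For equal rank and any $G$, we prove $i(\M)=\pi/\sqrt K$ and compute $K$ (Theorem~\ref{thm:equal}).
For simple $G$, the cases left undetermined lie in three families in the classical groups, together with the pair $(\fso(8),\fg_2)$.
None is left in the exceptional groups.
The Stiefel value is the instance $t_1=\rho(\sqrt2,1)$.

We also answer the sharpness question without restrictions on $G$ or on the factors of $H$.
By Theorems~\ref{thm:lattice} and~\ref{thm:window},
\begin{equation}\label{eq:window}
\min\Big\{\frac{\pi}{\sqrt K},\frac\lambda2\Big\}\ \le\ i(\M)\ \le\ \min\Big\{\frac{C_*}{\sqrt K},\frac\lambda2\Big\},\qquad C_*\approx1.0349\,\pi .
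\end{equation}
Thus Klingenberg's bound is accurate to $3.5\%$ in every dimension.
The conjugate radius equals $\pi/\sqrt K$ if and only if there is a complete totally geodesic surface of constant curvature $K$ (Theorem~\ref{thm:rigid}).
In symmetric spaces, such surfaces are provided by Helgason's spheres \cite{Helgason}.

The study of Jacobi fields on these spaces goes back to Chavel \cite{Chavel} and Ziller \cite{Ziller}.
The function \eqref{eq:rho} is known from Berger spheres.
Gonz\'alez-D\'avila and Naveira \cite[Thm.~2.9]{GN} derived it under algebraic hypotheses that make a two-dimensional part of the Jacobi equation split off.
We show that it gives an upper bound for every tangent plane of positive curvature, prove a lower bound of the same form, and list the simple pairs for which the two bounds can differ.

\paragraph{Organization}
Section~\ref{sec:background} collects the facts we use.
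Section~\ref{sec:loops} reduces the relevant geodesic loops to a lattice.
Section~\ref{sec:conj} bounds the conjugate radius from both sides.
Section~\ref{sec:sharp} treats the sharpness of the curvature bound, and Section~\ref{sec:explicit} derives the exact values.
Section~\ref{sec:summary} sums up and states what remains open.

\paragraph{Notation}
The following symbols are used throughout.

\smallskip
\begin{small}
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\
\midrule
$\fg=\fh\oplus\fm$ & Lie algebra of $G$, split into that of $H$ and its orthogonal complement\\
$X_\fh,\ X_\fm,\ X_\fs$ & orthogonal projections of $X\in\fg$, where $\fs$ is a simple ideal of $\fg$\\
$i(\M),\ c(\M)$ & injectivity radius and conjugate radius\\
$\K(X,Y),\ K$ & sectional curvature and its maximum\\
$\ft_H\subset\ft$ & Lie algebras of maximal tori $T_H\subset T$ of $H$ and $G$\\
$\fp_\beta,\ \beta_H$ & root plane of a root $\beta\in\ft$, and projection of $\beta$ to $\ft_H$\\
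$\Phi^*$ & set of roots of $G$ whose root plane is not contained in $\fh$\\
$\mu_\fs,\ \omega_\fs,\ \lambda$ & root, weight and lattice lengths, see Section~\ref{sec:roots}
\end{tabular}
\end{small}

\section{Background theory}\label{sec:background}

Throughout, $G$ is a compact connected Lie group with an $\Ad$-invariant inner product on $\fg$, and $H$ is a closed connected subgroup.
We assume that $\M=G/H$ is not flat.
We also assume that $\fh$ contains no simple ideal of $\fg$, since dividing out such an ideal does not change $\M$.

\subsection{Geodesics, curvature and the index form}

We refer to \cite{CE,Ziller} for the following facts.
The tangent space at $o=eH$ is $\fm$, and the geodesics from $o$ are $\gamma(t)=\exp(tX)o$ with $X\in\fm$.
The Jacobi operator is
\[
R_XY:=R(Y,X)X=[[X,Y]_\fh,X]+\tfrac14[[X,Y]_\fm,X]_\fm .
\]
For orthonormal $X,Y\in\fm$, this gives
\begin{equation}\label{eq:curv}
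\K(X,Y)=\|[X,Y]_\fh\|^2+\tfrac14\|[X,Y]_\fm\|^2=\tfrac14\|[X,Y]\|^2+\tfrac34\|[X,Y]_\fh\|^2 .
\end{equation}

We write vector fields along $\gamma$ as $\exp(tX)_*V(t)$ with $V(t)\in\fm$.
The covariant derivative is then $D_tV=V'+\frac12[X,V]_\fm$.
Hence the index form $\int\|D_tV\|^2-\ip{R_XV}{V}\,dt$ equals
\begin{equation}\label{eq:index}
I(V)=\int\|V'\|^2+\ip{V'}{[X,V]}-\|[X,V]_\fh\|^2\,dt .
\end{equation}
There is no conjugate time in $(0,L]$ if and only if $I(V)>0$ for all $V\neq0$ that vanish at both ends of an interval of length $L$.
The conjugate radius $c(\M)$ is the least conjugate time over all unit vectors $X$.
By Klingenberg's lemma and Rauch's theorem,
\begin{equation}\label{eq:kling}
i(\M)=\min\{c(\M),\ell/2\},\qquad c(\M)\ge\pi/\sqrt K .
\end{equation}

A subspace $\mathfrak v\subset\fm$ is called a \emph{triple system} if $[\mathfrak v,\mathfrak v]_\fm\subset\mathfrak v$ and $[[\mathfrak v,\mathfrak v]_\fh,\mathfrak v]\subset\mathfrak v$.
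It is then the tangent space of a complete homogeneous totally geodesic submanifold \cite[Prop.~2.3]{GN}.
Submanifolds are allowed to be immersed.

\subsection{Roots, weights and the lattice}\label{sec:roots}

The $\fh$-component of a vector in $\ft$ commutes with $\ft_H$, so it lies in $\ft_H$.
Therefore $\ft=\ft_H\oplus(\ft\cap\fm)$.
We set
\[
\Gamma=\{X\in\ft\cap\fm\mid \exp X\in T_H\},\qquad \lambda=\min\{\|X\|\mid 0\ne X\in\Gamma\}.
\]
The lattice $\Gamma$ is the orthogonal projection of $\ker(\exp|_\ft)$ to $\ft\cap\fm$.
If the ranks agree, we put $\lambda=\infty$.

We regard roots of $G$ as vectors in $\ft$, and roots and weights of $H$ as vectors in $\ft_H$.
The root plane $\fp_\beta$ has an orthonormal basis $X,Y$ with
\[
[Z,X]=\ip\beta Z Y,\quad [Z,Y]=-\ip\beta Z X\quad(Z\in\ft),\qquad [X,Y]=\beta,\qquad [X,Y]_\fh=\beta_H .
\]
We say that $\beta$ \emph{lies over} $\beta_H$.
A root $\beta\notin\Phi^*$ belongs to $\ft_H$ and is a root of $H$.
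A root is \emph{long} if it has maximal length within its simple ideal.
Every root is a convex combination of long roots, and the difference of two distinct roots with positive inner product is a root; see \cite{Bourbaki}, also for the tables of root systems.

For a simple ideal $\fs$, let $\mu_\fs$ be the length of its long roots, and let
\[
\omega_\fs=\max\{\|\beta_H\|\mid \beta\in\Phi^*\text{ is a root of }\fs\}.
\]
This is the largest length of a weight of $T_H$ on the projection of $\fm$ to $\fs$, so it does not depend on $T$.
If $\fg$ is simple, we drop the index.
For $X\in\fm$, $Y\in\fg$ and $Z\in\fh$, we have
\begin{equation}\label{eq:key}
\|[X_\fs,Y]\|\le\mu_\fs\|X_\fs\|\,\|Y_\fs\|,\qquad \|[X_\fs,Z]\|\le\omega_\fs\|X_\fs\|\,\|Z\| .
\end{equation}
For the first inequality, conjugate $X_\fs$ into $\ft$.
For the second, conjugate $Z$ into $\ft_H$ by an element of $H$, and note that $X$ has no component in the root planes contained in $\fh$.

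\subsection{The function $\rho$}

We have $\rho(\mu,\omega)=2x/\mu$, where $x\in[\pi/2,\pi]$ solves $\theta x\cos x+(1-\theta)\sin x=0$ with $\theta=\omega^2/\mu^2$.
In particular, $\rho(\mu,\mu)=\pi/\mu$ and $\rho(\mu,0)=2\pi/\mu$.
The function
\[
\phi(u)=\frac{1-\frac u2\cot\frac u2}{u^2}=\sum_{k\ge1}\frac{2}{4\pi^2k^2-u^2}
\]
is positive and increasing on $[0,2\pi)$.
Dividing \eqref{eq:rho} by $\mu^2\sin(\mu t/2)$ shows that, for $L>0$,
\begin{equation}\label{eq:phi}
L<\rho(\mu,\omega)\quad\Longleftrightarrow\quad \mu L<2\pi\ \text{ and }\ \omega^2L^2\phi(\mu L)<1 .
\end{equation}

\section{On geodesic loops and the lattice bound}\label{sec:loops}

Geodesic loops affect \eqref{eq:kling} only if $\ell<2c(\M)$.
In that case, a shortest loop can be moved into the maximal torus.
The first step of the proof is Klingenberg's lifting argument \cite{Klingenberg}.

\begin{theorem}\label{thm:lattice}
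The injectivity radius is $i(\M)=\min\{c(\M),\lambda/2\}$.
\end{theorem}

\begin{proof}
Every nonzero vector of $\Gamma$ defines a geodesic loop, so $\ell\le\lambda$.
By \eqref{eq:kling}, it suffices to prove $\lambda\le\ell$ when $r:=i(\M)=\ell/2$ is smaller than $c(\M)$.

We claim that a geodesic loop $\gamma(t)=\exp(tX)o$, $t\in[0,1]$, of length $\ell$ is not a uniform limit of shorter constant-speed loops based at $o$.
Such loops stay at distance less than $r$ from $o$, so they lift under $\Exp_o$ to the open ball $B_r\subset\fm$.
Since $r<c(\M)$, the differential of $\Exp_o$ has a bounded inverse on $\overline B_r$.
The lifts are therefore uniformly Lipschitz.
A subsequence converges to a lift $\tilde\gamma\colon[0,1]\to\overline B_r$ of $\gamma$ with $\tilde\gamma(0)=0$.
As $\Exp_o$ is locally injective near each point of $\overline B_r$, the set of $t$ with $\tilde\gamma(t)=tX$ is open and closed.
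Thus $X\in\overline B_r$, which contradicts $\|X\|=2r$.

Now take such a loop and put $h=\exp X\in H$.
After conjugating by an element of $H$, we may assume $h\in T_H$.
Let $C$ be the identity component of the centralizer of $h$ in $G$.
For $k\in C$, we have $\exp(\Ad_kX)=h$.
Hence $\gamma_k(t)=\exp(t\Ad_kX)o$ is a loop at $o$ with constant speed $\|(\Ad_kX)_\fm\|$.
If $\Ad_kX\in\fm$, it is a geodesic loop of length $\ell$, and otherwise it is shorter.
By the claim, the nonempty closed set $\{k\in C\mid\Ad_kX\in\fm\}$ is also open, so it equals $C$.

The torus $T$ is a maximal torus of $C$, and $X$ lies in the Lie algebra of $C$.
Hence $\Ad_kX\in\ft$ for some $k\in C$.
This vector belongs to $\Gamma$ and has length $\ell$.
\end{proof}

\section{On conjugate points and two bounds of the conjugate radius}\label{sec:conj}

We first produce a conjugate point from any tangent plane of positive curvature.
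A test field takes the place of the explicit Jacobi fields of \cite{SZ,GN}.

\begin{proposition}\label{prop:upper}
Let $X,Y\in\fm$ be orthonormal with $[X,Y]\neq0$.
Then the first conjugate time along $\exp(tX)o$ is at most $\rho\big(\|[X,Y]\|,\|[X,Y]_\fh\|\big)$.
\end{proposition}

\begin{proof}
Put $m=\|[X,Y]\|$, $q=\|[X,Y]_\fh\|$, $N=[X,Y]_\fm$ and $\tau=\|N\|$.
Then $N\perp Y$ and $m^2=q^2+\tau^2$.
Let $L=\rho(m,q)$ and $x=mL/2$.
On $[-L/2,L/2]$, consider
\[
V=aY+bN,\qquad a(t)=\cos mt-\cos x,\qquad b(t)=\frac{\sin x}{x}\,t-\frac{\sin mt}{m}.
\]
This field is nonzero and vanishes at both ends.
The sum $a+b'$ is the constant $\bar a=\frac{\sin x}{x}-\cos x$, which is also the mean value of $a$.

We have $\ip{V'}{[X,V]}=\tau^2(ab'-a'b)$.
Since $a$ is even and $b$ is odd, the mixed term in $\|[X,V]_\fh\|^2$ integrates to zero.
So $\int\|[X,V]_\fh\|^2\ge q^2\int a^2$.
Using \eqref{eq:index}, integration by parts and $-a''-m^2a=m^2\cos x$, we find
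\begin{align*}
I(V)&\le\int a'^2+\tau^2b'^2+2\tau^2ab'-q^2a^2\,dt=\int a'^2-m^2a^2+\tau^2(a+b')^2\,dt\\
&=L\bar a\,\big(m^2\cos x+\tau^2\bar a\big)=L\bar a\,\Big(q^2\cos x+\tau^2\frac{\sin x}{x}\Big)=0 .
\end{align*}
Hence there is a conjugate time in $(0,L]$.
\end{proof}

For a bound in the other direction, we lift the index form from $\fm$ to $\fg$, where it can be diagonalized.

\begin{proposition}\label{prop:lower}
With $\fs$ running over the simple ideals of $\fg$,
\[
c(\M)\ge\min_\fs\rho(\mu_\fs,\omega_\fs),\qquad K\le\max_\fs\frac{\mu_\fs^2+3\omega_\fs^2}{4}.
\]
\end{proposition}

\begin{proof}
Let $X\in\fm$ be a unit vector and $0<L<\min_\fs\rho(\mu_\fs,\omega_\fs)$.
Let $V\colon[0,L]\to\fm$ be nonzero and vanish at both ends.
Define
\[
W(t)=-\int_0^t[X,V]_\fh,\qquad \xi=V+W,\qquad Z=\xi(L)\in\fh .
\]
We have $[X,W]\in\fm$, and integration by parts gives $\int\ip{V'}{[X,W]}=\int\ip{W'}{[X,V]}$.
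Expanding and comparing with \eqref{eq:index} yields
\[
I(V)=\int_0^L\|\xi'\|^2+\ip{\xi'}{[X,\xi]}\,dt .
\]

Split the center and each simple ideal orthogonally into lines on which $\ad_X$ vanishes and planes, identified with $\CC$, on which $\ad_X$ is multiplication by $\mathrm i\nu_j$ with $\nu_j>0$.
Put $\nu_j=0$ for the lines, and write $\xi_j,Z_j$ for the components of $\xi,Z$.
Within $\fs$, we have $\nu_jL\le\mu_\fs L<2\pi$.
Let $\eta_j=e^{\mathrm i\nu_jt/2}\xi_j$ and $f_j(t)=\frac{\nu_j}2\cot\frac{\nu_jt}2$, read as $1/t$ if $\nu_j=0$.
Since $f_j'+f_j^2=-\nu_j^2/4$ and $\eta_j(0)=0$, the $j$-th contribution to $I(V)$ is
\[
\int_0^L|\eta_j'|^2-\frac{\nu_j^2}{4}|\eta_j|^2\,dt=f_j(L)|Z_j|^2+\int_0^L|\eta_j'-f_j\eta_j|^2\,dt .
\]

If $Z=0$, the last integral vanishes only for $\eta_j=0$, so $I(V)>0$.
If $Z\ne0$, we use $Lf_j(L)=1-L^2\phi(\nu_jL)\nu_j^2$.
The sum of $\nu_j^2|Z_j|^2$ over the pieces of $\fs$ is $\|[X_\fs,Z]\|^2$.
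By the monotonicity of $\phi$, \eqref{eq:key} and \eqref{eq:phi},
\[
L\,I(V)\ge\|Z\|^2-\sum_\fs L^2\phi(\mu_\fs L)\|[X_\fs,Z]\|^2
\ge\|Z\|^2\Big(1-\sum_\fs\omega_\fs^2L^2\phi(\mu_\fs L)\|X_\fs\|^2\Big)>0 .
\]
This proves the first assertion.

For the second, let $X,Y\in\fm$ be orthonormal and $p_\fs=\|X_\fs\|\|Y_\fs\|$, so that $\sum p_\fs\le1$.
By \eqref{eq:key}, $\|[X,Y]\|^2\le\sum\mu_\fs^2p_\fs$.
For a unit vector $Z\in\fh$, we have $\ip{[X,Y]}Z=\sum\ip{[Z,X_\fs]}{Y_\fs}\le\sum\omega_\fs p_\fs$.
The Cauchy--Schwarz inequality then gives $\|[X,Y]_\fh\|^2\le\sum\omega_\fs^2p_\fs$.
Now apply \eqref{eq:curv}.
\end{proof}

The two propositions meet on the following planes.

\begin{definition}
An \emph{extremal plane} of a simple ideal $\fs$ is a root plane $\fp_\beta\subset\fm$, with respect to some maximal torus containing $T_H$, such that $\beta$ is a long root of $\fs$ and $\|\beta_H\|=\omega_\fs$.
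\end{definition}

An orthonormal basis $X,Y$ of an extremal plane has $\|[X,Y]\|=\mu_\fs$ and $\|[X,Y]_\fh\|=\omega_\fs$.
Inserting it into Proposition~\ref{prop:upper} and \eqref{eq:curv}, and comparing with Proposition~\ref{prop:lower}, we obtain the following.

\begin{theorem}\label{thm:extremal}
If every simple ideal of $\fg$ has an extremal plane, then
\[
c(\M)=\min_\fs\rho(\mu_\fs,\omega_\fs),\qquad K=\max_\fs\frac{\mu_\fs^2+3\omega_\fs^2}{4}.
\]
\end{theorem}

The hypothesis always holds when $H$ is a torus.
Then all root planes lie in $\fm$, and by convexity $\|\beta_H\|$ is maximal at a long root.

\section{On the sharpness of the curvature bound}\label{sec:sharp}

This section does not assume that extremal planes exist.
Define
\[
C_*=\max_{\pi/2\le x<\pi}\ x\sqrt{1+\frac{3}{1-x\cot x}} .
\]
The expression equals $\pi$ at $x=\pi/2$ and tends to $\pi$ as $x\to\pi$.
Numerically, $C_*\approx3.2514\approx1.0349\pi$, attained at $x\approx2.577$.

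\begin{theorem}\label{thm:window}
The conjugate radius satisfies $\pi\le c(\M)\sqrt K\le C_*$.
Every unit-speed geodesic tangent to a plane of maximal curvature has a conjugate point by time $C_*/\sqrt K$.
The constant $C_*$ cannot be lowered.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:kling}.
Let $X,Y$ be orthonormal with $\K(X,Y)=K$.
Put $m=\|[X,Y]\|$ and $\theta=\|[X,Y]_\fh\|^2/m^2$, so that $K=m^2(1+3\theta)/4$.
Proposition~\ref{prop:upper} gives a conjugate time $t\le2x/m$, where $\theta(1-x\cot x)=1$, or $x=\pi$ if $\theta=0$.
Hence $t\sqrt K\le x\sqrt{1+3\theta}\le C_*$.

For optimality, take the Berger spheres given by $G=SU(2)\times U(1)$ and $H=\{(\operatorname{diag}(z,\bar z),z)\}$.
As the length of $U(1)$ varies, $\theta=\omega_\fs^2/\mu_\fs^2$ takes every value in $(0,1)$.
Since $H$ is a torus, Theorem~\ref{thm:extremal} gives $c(\M)\sqrt K=x\sqrt{1+3\theta}$.
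\end{proof}

Together with Theorem~\ref{thm:lattice}, this proves \eqref{eq:window}.
On the Berger spheres above, $\lambda/2=2\pi\sqrt{1-\theta}/\mu_\fs$.
At the maximizing value $\theta\approx0.197$, we have $\pi\sqrt{1-\theta}\approx2.81>x$.
So $i(\M)=c(\M)$ there, and $C_*$ is attained by the injectivity radius as well.

\begin{theorem}\label{thm:rigid}
The equality $c(\M)=\pi/\sqrt K$ holds if and only if $\M$ contains a complete totally geodesic surface of constant curvature $K$.
\end{theorem}

\begin{proof}
Such a surface has conjugate points at time $\pi/\sqrt K$, and its Jacobi fields are Jacobi fields of $\M$.

Conversely, let $X$ be a unit vector, and let $J\ne0$ be a Jacobi field along $\exp(tX)o$ that vanishes at $0$ and $\pi/\sqrt K$.
Then
\[
0=I(J)\ge\int\|D_tJ\|^2-K\|J\|^2\,dt\ge0
\]
by Wirtinger's inequality.
Equality forces $J=\sin(\sqrt Kt)E(t)$, where $E$ is parallel and $R_XE=KE$.
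With $A=[X,\cdot]_\fm$, we have $E(t)=e^{-tA/2}E(0)$.
Thus $\ker(R_X-K)$ contains a nonzero subspace invariant under the skew-symmetric map $A$.
We note that for a unit vector $Y$ in this kernel, maximality of $\K(X,Y)$ also gives $R_YX=KX$.

Suppose that the kernel contains a unit vector $Y$ with $AY=0$.
Then $W=[X,Y]$ lies in $\fh$, with $[W,X]=KY$ and $[W,Y]=-KX$.
So $X,Y$ span a triple system of curvature $K$, and we are done.

Otherwise, the kernel contains orthonormal $Y,N$ with $AY=\tau N$, $AN=-\tau Y$ and $\tau>0$.
It suffices to find a three-dimensional triple system of constant curvature $K$.
Write
\[
[X,Y]=\tau N+W_1,\qquad[X,N]=-\tau Y+W_2,\qquad[Y,N]=\tau X+P+W_3,
\]
where $W_j\in\fh$, and $P\in\fm$ is orthogonal to $\mathfrak v=\operatorname{span}(X,Y,N)$.
Put $s=K-\tau^2/4=\|W_1\|^2=\|W_2\|^2$.

\emph{The case $s=0$.}
The inequality $\K(Y,N)\le K=\tau^2/4$ gives $P=W_3=0$.
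Then $\mathfrak v$ is a subalgebra contained in $\fm$, with constant curvature $K$.

\emph{The case $s>0$.}
The equations $R_XY=KY$ and $R_YX=KX$ read
\[
[W_1,X]=sY,\qquad[W_1,Y]=-sX+\tfrac\tau4P .
\]
The curvature tensor is invariant under $H$.
Applying $\ad_{W_1}$ to $R(Y,X)X=KY$ therefore gives $\frac\tau4R_XP-sKX=K(-sX+\frac\tau4P)$, that is, $R_XP=KP$.
By the Jacobi identity, $[X,[Y,N]]=[W_1,N]+[Y,W_2]\in\fm$.
Hence $[X,P]_\fh=0$, and so $A^2P=-4KP$.
If $P\neq0$, then $\K(X,AP)\le K$ forces $[X,AP]_\fh=0$.
The normalized vectors $P,AP$ then form a pair as in the case $s=0$.

If $P=0$, then $\ad_{W_1}$ rotates the plane of $X,Y$, so it annihilates $N=[X,Y]_\fm/\tau$.
In the same way, using the pair $(N,-Y)$, we see that $\ad_{W_2}$ rotates the plane of $X,N$ and annihilates $Y$.
Moreover, $[W_1,W_2]=[W_1,[X,N]]_\fh=sW_3$.
Thus all $\ad_{W_j}$ preserve $\mathfrak v$, and their restrictions span $\fso(\mathfrak v)$.
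So $\mathfrak v$ is a triple system of constant curvature $K$.
\end{proof}

\section{Explicit determination of the injectivity radius}\label{sec:explicit}

\subsection{Subgroups of smaller rank in simple groups}

In this subsection, $\fg$ is simple, and we scale the metric so that $\mu^2=2$.
Extremal planes are supplied by the following lemma.

\begin{lemma}\label{lem:move}
Let $\beta$ be a long root with $\|\beta_H\|=\omega$. An extremal plane exists if
\begin{enumerate}
\item[(i)] $\beta_H$ is not a root of $H$, or
\item[(ii)] $\beta-\beta'$ is a root for some root $\beta'$ over $\beta_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\in\fg_\CC$ be a root vector of $\beta$.
It is orthogonal to $\ft_H$, and different weight spaces of $T_H$ are orthogonal for the Hermitian inner product.
In case (i), it follows that $E\perp\fh_\CC$, so $\fp_\beta\subset\fm$.

In case (ii), we may assume that $\beta_H$ is a root of $H$, with root vector $F\in\fh_\CC$.
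The root $\alpha=\beta-\beta'$ has $\alpha_H=0$, so the image of the associated homomorphism $SU(2)\to G$ commutes with $T_H$.
From $\|\beta-\alpha\|\le\|\beta\|$ we get $\ip\alpha\beta>0$, and $\beta+\alpha$ is too long to be a root.
Thus $E$ is the highest weight vector of an $SU(2)$-module $S^k\CC^2$ with $k\ge1$.
The inner product of $\Ad_uE$ with $F$ is a homogeneous polynomial of degree $k$ in the first column of $u\in SU(2)$.
It therefore vanishes for some $u$.
Then $\Ad_uE\perp\fh_\CC$, and $\Ad_u\fp_\beta$ is an extremal plane for the torus $uTu^{-1}\supset T_H$.
\end{proof}

The lemma leaves few exceptions. They involve the pairs
\begin{gather}
(\fso(2r),\fso(2r-1)),\ r\ge4,\qquad(\fso(7),\fg_2),\qquad(\mathfrak e_6,\mathfrak f_4),\tag{A}\\
\begin{gathered}
(\fsu(n),\fsp(k)),\ k\ge2,\qquad(\fsp(n),\fsp(k)),\ k\ge1,\\
(\fso(n),\mathfrak{spin}(7)),\ n\ge9,\qquad(\fso(8),\fg_2).
\end{gathered}\tag{B}
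\end{gather}
Pairs are taken up to isomorphism.
Here $\fsp(k)$ acts by its standard representation and $\mathfrak{spin}(7)$ by its spin representation, in each case plus a trivial summand.

We need one fact from Dynkin's tables \cite{Dynkin}, the description of representations of index one.
Suppose that the subalgebra $\fsu(2)$ of a long root of a compact simple Lie algebra acts on a representation as $\CC^2$ plus a trivial summand.
Then, up to duality and a trivial summand, this is the standard representation of $\fsu(k)$ or $\fsp(k)$.

\begin{proposition}\label{prop:class}
Let $\fg$ be simple and $\rank H<\rank G$.
If there is no extremal plane, then $\omega^2\le\mu^2/2$, and $\fh$ has a simple ideal $\fh_1$ such that $(\fg,\fh_1)$ occurs in \textup{(A)} or \textup{(B)}.
\end{proposition}

\begin{proof}
We treat $\fso(5)$ as $\fsp(2)$ and $\fso(6)$ as $\fsu(4)$.

\emph{Step 1: $\omega$ is attained only at short roots of $\Phi^*$.}
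Then $\omega^2\le1$, and no long root $\gamma$ with $\|\gamma_H\|\ge\omega$ belongs to $\Phi^*$.
By convexity, such a root $\gamma$ exists, so $\fh$ contains its $\fsu(2)$.

If $\fg=\fsp(n)$, this $\fsu(2)$ acts on the self-dual module $\CC^{2n}$ as $\CC^2$ plus a trivial summand.
The simple ideal of $\fh$ containing it is therefore a standard $\fsp(k)$.

If $\fg=\fg_2$, then $\ft_H=\R\gamma$.
All roots $\delta\ne\pm\gamma$ belong to $\Phi^*$ and satisfy $|\ip\delta\gamma|\le1$, with equality for a long root.
This contradicts the assumption of this step.

If $\fg$ is $\fso(2r+1)$ with $r\ge3$, or $\mathfrak f_4$ with $r=4$, let $e_1\in\Phi^*$ attain $\omega$.
Extend it to an orthonormal basis $e_1,\dots,e_r$ of short roots, so that the $e_1\pm e_j$ are long roots.
For each $j\ge2$, one of these two has a projection of length at least $\omega$, so it lies in $\ft_H$.
After changing signs, it is $e_1-e_j$.
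Thus $\ft_H=(e_1+\dots+e_r)^\perp$ and $\omega^2=1-1/r$.
But the long root $e_1+e_2\in\Phi^*$ has a projection of squared length $2-4/r\ge\omega^2$, again a contradiction.

\emph{Step 2: $\omega$ is attained at a long root $\beta\in\Phi^*$.}
This is assumed for the rest of the proof.
By Lemma~\ref{lem:move}(i), $w=\beta_H$ is a root of $H$.
It is also a weight of $\fm$, so at least two roots lie over $w$.
By Lemma~\ref{lem:move}(ii),
\begin{equation}\label{eq:obtuse}
\ip{\beta_1}{\beta_2}\le0\quad\text{for distinct roots $\beta_1,\beta_2$ over $w$ with $\beta_1$ long.}
\end{equation}
We also note that
\begin{equation}\label{eq:longer}
\ip\gamma w\ge\|w\|^2\ \text{ and }\ \gamma_H\neq w\quad\Longrightarrow\quad\|\gamma_H\|>\omega\quad\Longrightarrow\quad\gamma\notin\Phi^*
\end{equation}
for every root $\gamma$.

Let $S$ be the set of roots on which $\ip\cdot w$ is maximal.
Suppose that all of them lie over $w$.
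Then $S$ consists of all roots over $w$ and has at least two elements.
Choose positive roots so that $w$ is dominant.
The highest root $\vartheta$ lies in $S$, and it is reached from any other element of $S$ by successively adding simple roots.
Such a chain stays in $S$.
So $\vartheta-\alpha\in S$ for a simple root $\alpha$, and Lemma~\ref{lem:move}(ii) gives an extremal plane, which is excluded.

Hence some $\gamma\in S$ does not lie over $w$.
We can take $\gamma$ long, since each element of $S$ is a convex combination of long roots in $S$.
By \eqref{eq:longer}, $\gamma$ is a root of $H$.
It is longer than $w$ and not orthogonal to it.
So $w$ is a short root of a simple ideal $\fh_1$ of $\fh$ whose long roots have squared length $2$.
Consequently $\omega^2\in\{1,\frac23\}$.
Also $\fg\ne\fg_2$, because $\rank H\ge2$.

\emph{Step 3: $\omega^2=1$.}
Write $\beta=w+v$, and let $\beta'=w+v'$ be another root over $w$.
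Then $\|v\|=1$ and $\|v'\|\le1$, while \eqref{eq:obtuse} gives $\ip v{v'}\le-1$.
Hence $v'=-v$.
So exactly two roots lie over $w$; they are long and orthogonal, and their mean $w$ is not a root of $G$.
This rules out $\fg=\fsp(n)$ and $\fg=\mathfrak f_4$.

Let $d$ be the number of roots $\gamma\ne\beta,\beta'$ with $\ip\gamma w=1$.
By \eqref{eq:longer}, they are long roots of $\fh_1$.
Conversely, a long root of $\fh_1$ is the projection of a root of $G$ and has squared length $2$, so it is itself a root of $G$.
Hence $d$ counts the long roots of $\fh_1$ at angle $\pi/4$ to $w$.
This gives $d=2$ for $\fh_1\cong\fsp(k)$, $d=2k-2$ for $\fh_1\cong\fso(2k+1)$, and $d=6$ for $\fh_1\cong\mathfrak f_4$.
We compare with the count in $\fg$.

For $\fg=\fsu(n)$, we have $d=2$.
So $\fh_1\cong\fsp(k)$ with $k\ge2$, and the embedding is standard by Dynkin's result.

For $\fg=\fso(n)$, there are two possibilities up to signed permutations.
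If $\{\beta,\beta'\}=\{e_1\pm e_2\}$, then $n=2r$, because $w=e_1$ is not a root.
Here $d=2r-4$.
As $\mathfrak f_4$ does not embed in $\fso(10)$, we obtain $\fh_1=\fso(2r-1)$.
If $\{\beta,\beta'\}=\{e_1+e_2,e_3+e_4\}$, then $d=4$, so $\fh_1\cong\fso(7)$.
Its torus is spanned by the four roots $e_i+e_j$ with $i\in\{1,2\}$ and $j\in\{3,4\}$.
Its nonzero weights on $\CC^n$ are the projections of $\pm e_1,\dots,\pm e_4$, which are the spin weights.
Thus $\fh_1=\mathfrak{spin}(7)$.
For $n=8$, this pair is isomorphic to $(\fso(8),\fso(7))$ by triality.

For $\fg=\mathfrak e_6,\mathfrak e_7,\mathfrak e_8$, we have $d=6,8,12$.
So either $(\fg,\fh_1)=(\mathfrak e_6,\mathfrak f_4)$, or $\fh_1\cong\fso(2k+1)$ with $k\ge4$.
Consider the second alternative.
Of the $20,32,56$ roots $\delta$ with $\ip\delta\beta=1$, only $2d$ are not orthogonal to $\beta'$.
Hence there is a root $\delta$ with $\ip\delta w=\frac12$.
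As a weight of $\fh_1$, it has $k$ half-integer coordinates with respect to the short roots.
So $\delta_H$ is not a root of $H$, which implies $\delta\in\Phi^*$, and $\|\delta_H\|^2\ge k/4\ge\omega^2$.
Then $\|\delta_H\|=\omega$, and Lemma~\ref{lem:move}(i) gives a contradiction.

\emph{Step 4: $\omega^2=\frac23$.}
Now $\fh_1\cong\fg_2$.
No weight of $\fm$ is longer than $w$.
So the $\fh_1$-module $\fg$ consists of $\fh_1$, some number $a$ of seven-dimensional modules, and a trivial part.
For the same reason, a weight of $\fm$ whose $\fh_1$-component is $w$ equals $w$.
Hence exactly $a+1$ roots $w+v_j$ lie over $w$.

If all of them are long, then $\|v_j\|^2=\frac43$, and $\ip{v_i}{v_j}\le-\frac23$ for $i\ne j$ by \eqref{eq:obtuse}.
The inequality $\|\sum v_j\|^2\ge0$ allows at most three of them.
If $w+v'$ is short and $w+v$ is long, then $\|v'\|^2=\frac13$, and \eqref{eq:obtuse} forces $v=-2v'$.
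In that case there are only two.
Thus $a\in\{1,2\}$.

For a long root $\gamma$ of $\fh_1$, the sum of $\ip\delta\gamma^2$ over all roots $\delta$ of $\fg$ is $4h^\vee$, where $h^\vee$ is the dual Coxeter number of $\fg$.
The decomposition above evaluates this sum as $16+4a$.
So $h^\vee\in\{5,6\}$, and $\fg$ is one of $\fsu(5)$, $\fsu(6)$, $\fsp(4)$, $\fsp(5)$, $\fso(7)$, $\fso(8)$.
The only nontrivial irreducible $\fg_2$-module of dimension less than $14$ is the orthogonal module of dimension $7$.
This leaves $\fso(7)$ and $\fso(8)$.
\end{proof}

In (A), the subalgebra $\fh_1$ is maximal, so $\fh=\fh_1$.
The first and third pairs are symmetric, and the second gives a space of constant curvature.
The curvature tensor is then parallel, so $c(\M)=\pi/\sqrt K$.
Combining Proposition~\ref{prop:class} with Theorems~\ref{thm:lattice} and~\ref{thm:extremal}, we arrive at the main result.

\begin{theorem}\label{thm:main}
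Let $G$ be a compact connected simple Lie group with a bi-invariant metric, and let $H$ be a closed connected subgroup of smaller rank. Then
\[
i(G/H)=\min\Big\{\rho(\mu,\omega),\frac\lambda2\Big\},\qquad c(G/H)=\rho(\mu,\omega),\qquad K=\frac{\mu^2+3\omega^2}4,
\]
except possibly when $\omega^2\le\mu^2/2$ and $\fh$ has a simple ideal $\fh_1$ with $(\fg,\fh_1)$ in \textup{(A)} or \textup{(B)}.
For the pairs in \textup{(A)}, we have $i(G/H)=\min\{\pi/\sqrt K,\lambda/2\}$.
\end{theorem}

\subsection{Subgroups of equal rank}

Equality of the ranks is equivalent to $\M$ having positive Euler characteristic.
In this case there are no exceptions, and $G$ need not be simple.

\begin{theorem}\label{thm:equal}
If $\rank H=\rank G$, then $K=\max_{\beta\in\Phi^*}\|\beta\|^2$ and $i(\M)=\pi/\sqrt K$.
\end{theorem}

\begin{proof}
We have $\lambda=\infty$, so $i(\M)=c(\M)$.
For $\beta\in\Phi^*$, the plane $\fp_\beta$ lies in $\fm$ and has curvature $\|\beta\|^2$.
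Proposition~\ref{prop:upper} gives $c(\M)\le\pi/\|\beta\|$.
By \eqref{eq:kling}, it remains to prove $K\le\max_{\Phi^*}\|\beta\|^2$.
Since $\M$ is locally a Riemannian product over the simple ideals, we may assume that $\fg$ is simple.
The claim is then $K\le\omega^2$.

If $\omega=\mu$, this is Proposition~\ref{prop:lower}.
Otherwise, $\fh$ contains all long root planes.
By \cite{BdS}, the pair $(\fg,\fh)$ is then one of
\[
(\fso(2r+1),\fso(2r)),\quad(\mathfrak f_4,\fso(9)),\quad(\fg_2,\fsu(3)),\quad\Big(\fsp(n),\bigoplus_i\fsp(n_i)\Big),\quad(\mathfrak f_4,\fso(8)).
\]
The first two are symmetric, so $\K(X,Y)=\|[X,Y]_\fh\|^2\le\omega^2$ by \eqref{eq:key}.
The third is a round sphere, whose curvature is that of a root plane.
In the last two cases, scale so that $\omega^2=2$, and let $X,Y\in\fm$ be orthonormal.

For $\fsp(n)$, the norm is now the Frobenius norm.
The matrices $X,Y$ are quaternionic and skew-Hermitian, with zero diagonal blocks.
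With $Q=XY$, we have $[X,Y]=Q-Q^*$, so
\[
\K(X,Y)\le4\sum_i\|Q_{ii}\|^2+\sum_{i\neq j}\|Q_{ij}\|^2 .
\]
For a two-element set $e=\{i,l\}$, put $u_e=\|X_{il}\|^2$ and $v_e=\|Y_{il}\|^2$.
Then $\sum u_e=\sum v_e=\frac12$, and
\[
\|Q_{ij}\|^2\le\Big(\sum_{l\ne i,j}u_{\{i,l\}}\Big)\Big(\sum_{l\ne i,j}v_{\{j,l\}}\Big).
\]
In the resulting bound, $u_ev_f$ has the coefficient $4|e\cap f|+(2-|e\cap f|)^2\le8$.
Thus $\K(X,Y)\le2$.

For $(\mathfrak f_4,\fso(8))$, we have $\fm=\fm_1\oplus\fm_2\oplus\fm_3$, with $[\fm_i,\fm_i]\subset\fh$ and $[\fm_i,\fm_j]\subset\fm_k$ for distinct $i,j,k$.
Let $x_i,y_i$ be the norms of the components $X_i,Y_i$.
By \eqref{eq:key}, $\|[X_i,Y_i]\|^2\le2x_i^2y_i^2$.
The sum $\fm_i\oplus\fm_j$ is the tangent space of a Cayley plane with curvatures in $[\frac12,2]$, in which $\fm_i$ is tangent to a projective line.
Hence $\|[U,V]\|^2=\frac12\|U\|^2\|V\|^2$ for $U\in\fm_i$ and $V\in\fm_j$.
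For $i\neq j$, the Jacobi identity gives
\[
\ip{[X_i,Y_i]}{[X_j,Y_j]}=\ip{[X_i,X_j]}{[Y_i,Y_j]}-\ip{[X_i,Y_j]}{[Y_i,X_j]}\le x_iy_ix_jy_j .
\]
It follows that
\[
\|[X,Y]_\fh\|^2\le2\sum_ix_i^2y_i^2+\sum_{i\ne j}x_i^2y_j^2,\qquad
\|[X,Y]_\fm\|^2\le\frac12\sum_{i<j}(x_iy_j+x_jy_i)^2\le\sum_{i\ne j}x_i^2y_j^2 .
\]
By \eqref{eq:curv}, $\K(X,Y)\le2\sum_{i,j}x_i^2y_j^2=2$.
\end{proof}

\subsection{Examples}

Consider $St(n,p)=SO(n)/SO(n-p)$ with $2\le p\le n-2$ and the canonical metric.
The long roots are $\pm e_i\pm e_j$, and the nonzero weights of $\fm$ have the form $\pm e_j$.
So $\mu_\fs^2=2$ and $\omega_\fs^2=1$.
If $e_i$ rotates a plane in $\R^p$ and $e_j$ a plane in $\R^{n-p}$, the root planes of $e_i\pm e_j$ are extremal.
Since $\lambda=2\pi$, Theorems~\ref{thm:lattice} and~\ref{thm:extremal} give the value $t_1$ proposed in \cite{AM,SZ}.

The table lists further cases, all with $\mu^2=2$.
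The subgroup $G_2\subset E_8$ is the factor of $G_2\times F_4$; here $\Gamma$ is $2\pi$ times the dual of the $E_6$ root lattice.
The next two rows are Berger's spaces, for which $\ft\cap\fm$ is spanned by $(1,-2)$ and by $(1,-1,1,-1,0)$.
Their curvature ranges were first computed in \cite{Eliasson,Heintze}.
The last row contains the Aloff--Wallach spaces, with coprime $k\ge l\ge1$ and $D=k^2+kl+l^2$.

\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
$\M$ & $\omega^2$ & $K$ & $\lambda/2$ & $i(\M)$\\
\midrule
$St(n,p)$ & $1$ & $5/4$ & $\pi$ & $\rho(\sqrt2,1)\approx2.8691$\\
$E_8/G_2$ & $2/3$ & $1$ & $2\pi/\sqrt3$ & $\rho(\sqrt2,\sqrt{2/3})\approx3.2370$\\
$SO(5)/SO(3)$, irreducible & $9/5$ & $37/20$ & $\pi/\sqrt5$ & $\pi/\sqrt5$\\
$SU(5)/(Sp(2)\cdot U(1))$ & $7/4$ & $29/16$ & $\pi/2$ & $\pi/2$\\
$SU(3)/S^1_{k,l}$ & $\frac{(2k+l)^2}{2D}$ & $\frac12+\frac{3(2k+l)^2}{8D}$ & $\pi\sqrt{\frac3{2D}}$ & $\pi\sqrt{\frac3{2D}}$\\
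\bottomrule
\end{tabular}
\end{center}

\begin{remark}
A closed subgroup $H$ that is not connected contributes one more term.
A geodesic loop in $G/H$ lifts to the covering space $G/H^0$ either as a loop or as a geodesic between distinct points of a fiber.
By \eqref{eq:kling}, $i(G/H)=\min\{i(G/H^0),\frac12\operatorname{dist}_G(e,H\setminus H^0)\}$.
\end{remark}

\section{Summary}\label{sec:summary}

We studied non-flat normal homogeneous spaces $G/H$ with compact connected $G$ and $H$.
Their injectivity radius is the minimum of the conjugate radius and half the length of a shortest vector of an explicit lattice.
The conjugate radius exceeds $\pi/\sqrt K$ by at most the optimal factor $C_*/\pi\approx1.0349$.
Equality with $\pi/\sqrt K$ is characterized by a totally geodesic surface, and it always holds for equal rank.

For simple $G$ and smaller rank, formula \eqref{eq:main} holds outside the lists (A) and (B).
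In all these cases, a nearest conjugate point is reached along a geodesic tangent to a plane of maximal curvature, as in the example of Stoye and Zimmermann.

The exact value is not determined here for the pairs in (B) with $\omega^2\le\mu^2/2$ and smaller rank.
Formula \eqref{eq:main} can fail for them: the symmetric space $SU(2k)/Sp(k)$, $k\ge2$, has $K=\omega^2=\mu^2/2$.
Nor is it determined in general for non-simple $G$ and smaller rank when extremal planes are missing.
The two-sided estimate \eqref{eq:window} applies to these spaces as well.

\end{document}
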